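# A Short Proof of the Minimax Optimality of the EM Algorithm for Two-Component Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon, Ho and Caramanis proved that the EM algorithm, without sample splitting, learns a symmetric mixture of two linear regressions at the minimax rate, up to logarithms, for every signal-to-noise ratio (SNR). We give a short, self-contained proof of their theorem. We measure an iterate by the tangent of its angle to the true parameter and by the reciprocal of its norm. In these coordinates the population EM operator contracts toward the true parameter on an unbounded region, at every SNR. One concentration lemma, proved by counting sign patterns, controls the sampling error in all regimes. Each part of the theorem then follows from one scalar recursion. The proof also removes the logarithmic dependence of the error on the SNR, as those authors conjectured was possible.

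## 1 Introduction

The expectation-maximization (EM) algorithm [4] is a standard method for fitting latent variable models. Its behavior is particularly well understood for the regression model $\frac12\mathcal N(X^\top\theta^*,1)+\frac12\mathcal N(-X^\top\theta^*,1)$ with $X\sim\mathcal N(0,I_d)$, whose SNR is $\eta:=\|\theta^*\|$.

The main theorem of Kwon, Ho and Caramanis [8, Theorem 1] gives the error of suitably initialized EM on $n$ samples. Up to logarithms, it is $\max\{1,\eta^{-1}\}(d/n)^{1/2}$ when $\eta\gtrsim(d/n)^{1/4}$, and $(d/n)^{1/4}$ otherwise.

Their proof imports the population analysis of [9] and then treats three regimes separately. High SNR uses a decomposition of every sample over four events and a discretization of the parameter space. Middle and low SNR use the Ledoux–Talagrand inequality and two different localization schemes.

**Our contributions:** We prove the same theorem from textbook facts alone.

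1. **One contraction for middle and high SNR.** A single potential $\Psi$ shrinks by a factor $1-c\min\{1,\eta^2\}$ in each population step. The set $\{\Psi\le1\}$ contains all permitted initializations, so the angle and the norm need no separate stability arguments.
2. **One concentration lemma for all SNRs.** The E-step has derivative of order $\eta^2$ at high SNR, but its chords from a suitable base point have slope at most $2$. The same uniform bound therefore applies in every regime.
3. **No localization.** At low SNR, Jensen's inequality gives a scalar recursion that is valid from any starting point.

We do not treat the additional results of [8] on random initialization at middle SNR or on unknown variance.

### 1.1 Prior Art

Comparing sample EM with its population version is the method of Balakrishnan, Wainwright and Yu [1]. Klusowski, Yang and Brinda [7] analyzed sample-splitting EM on a cone at high SNR. We take two ideas from them: the integration-by-parts formula (9), and the comparison of the radial component with a self-consistent one-dimensional problem, which builds on [3]. The reciprocal of the input norm is also implicit in their radial estimate.

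Kwon, Qian, Caramanis, Chen and Davis [9] proved that the angle contracts at every SNR. Step 1 in our proof of Lemma 2 is a short proof of essentially their inequality. Our addition at the population level is the contraction of the reciprocal norm and its combination with the angle in one potential.

The closest work is [8], and we know of no other argument that covers all regimes without sample splitting. From it we take the form of the deviation bounds in Lemma 3 and the idea of proving convergence to zero at low SNR. Its localization method comes from [5]. Scalar recursions have been used in place of localization by Wu and Zhou [14] for Gaussian mixtures, and by Luo and Hashemi [10] for regression with $\theta^*=0$. Luo and Hashemi [11] also give explicit population updates at all SNRs, with finite-sample guarantees in the noiseless case. Counting sign patterns is the classical Vapnik–Chervonenkis argument, and it has been applied to alternating minimization in [6].

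**Organization:** Section 2 states the theorem and derives the formulation of [8] from it. Section 3 presents the three lemmas behind the proof, and Section 4 concludes. The appendices contain the complete proofs.

## 2 Convergence rates of the EM algorithm

### 2.1 Problem setup

We observe $n$ independent copies of $(X,Y)$, where $Y=\nu X^\top\theta^*+Z$. Here $X\sim\mathcal N(0,I_d)$, $Z\sim\mathcal N(0,1)$ and the uniform sign $\nu$ are independent. With $\hat\Sigma=\frac1n\sum_iX_iX_i^\top$, the sample and population EM operators are

$$
M_n(\theta)=\hat\Sigma^{-1}\frac1n\sum_{i=1}^nX_iY_i\tanh(Y_iX_i^\top\theta),\qquad M(\theta)=\mathbb E\big[XY\tanh(YX^\top\theta)\big].
$$

EM is the iteration $\theta^{t+1}=M_n(\theta^t)$. Both operators are even in each response, so we may and do assume that $Y=X^\top\theta^*+Z$.

The letters $c,C$ denote positive universal constants that may change between occurrences. Fix $\delta\in(0,1)$ and put

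$$
\epsilon:=\sqrt{\frac{d\log(n/d)+\log(1/\delta)}{n}}.
$$

Our standing assumption is

$$
n\ge C\,\big(d+\log(1/\delta)\big)\tag{1}
$$

for a sufficiently large $C$. This makes $\epsilon$ smaller than any prescribed universal constant. Section 2.3 shows that the term $\log(1/\delta)$, which is implicit in [8], is necessary.

### 2.2 Main results

**Theorem 1.** *There are universal constants $C_0,\dots,C_3\ge1$ such that, with probability at least $1-\delta$, the following statements hold simultaneously for all initial points.*

*(a) (Middle-high SNR.) Suppose that $\eta\ge C_0\sqrt\epsilon$, $\|\theta^0\|\ge\eta/2$ and $\angle(\theta^0,\theta^*)\le\pi/4$. Then*

$$
\|\theta^t-\theta^*\|\le C_1\max\{1,\eta^{-1}\}\,\epsilon\qquad\text{for all }t\ge C_2\max\{1,\eta^{-2}\}\log(\eta/\epsilon).
$$

*(b) (Low SNR.) Whatever the values of $\eta$ and $\theta^0$,*

$$
\|\theta^t-\theta^*\|\le C_3\big(\eta+\sqrt\epsilon+t^{-1/2}\big)\qquad\text{for all }t\ge1.
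$$

The initial point may depend on the data, as a spectral initialization does. The main theorem of [8] is a special case.

**Corollary 1** ([8, Theorem 1]). *Let $\bar\epsilon=(d\log^2(n/\delta)/n)^{1/2}$. With probability at least $1-\delta$:*

*(a) If $\eta\ge C_0\sqrt{\bar\epsilon}$, $\|\theta^0\|\ge0.9\eta$ and $\cos\angle(\theta^0,\theta^*)\ge0.95$, then for all $t\ge C\max\{1,\eta^{-2}\}\log(n\eta/d)$,*

$$
\|\theta^t-\theta^*\|\le C\max\{1,\eta^{-1}\}\big(d\log^2(n\eta/\delta)/n\big)^{1/2}.
$$

*(b) If $\eta\le C_0\sqrt{\bar\epsilon}$ and $\|\theta^0\|\le0.2$, then $\|\theta^t-\theta^*\|\le C\sqrt{\bar\epsilon}$ for all $t\ge C\log\log(n/d)/\bar\epsilon$.*

*Proof.* We have $d/n\le\epsilon\le\bar\epsilon$. In (a), $\eta\ge n^{-1/4}$, so $\log(n\eta/\delta)\ge\frac34\log(n/\delta)$. In (b), $t^{-1/2}\le\sqrt{\bar\epsilon}$. Now apply Theorem 1. ∎

### 2.3 Tightness of the results

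**The rates.** The errors match the minimax lower bounds of [2] up to logarithmic factors. For $\eta\ge1$ our error bound does not depend on $\eta$, which confirms the conjecture in [8, Section 2.3]. At low SNR, neither the initialization condition nor the factor $\log\log(n/d)$ is needed.

**The sample size.** The assumption printed in [8] is $n\ge Cd$. The proof there needs $\bar\epsilon$ to be small, and at high SNR it needs $d\log^2(n\eta/\delta)/n$ to be small. Both requirements are stronger than (1). The following examples, which are not used later, show that neither part of Corollary 1 holds for unrestricted $\delta$.

For (a), take $d=2$, $\theta^*=\eta(1,0)$ and $\theta^0=\eta(1,0.2)$, and fix a small $c$. With probability at least $e^{-Cn}$, all $|Z_i|\le1$, half of the $X_i$ lie within $c$ of $(1,0)$, and the others lie within $c$ of $(-0.1,1)$. On this event $|Y_i|=X_i^\top\theta^0+O(c\eta+1)$, and $X_i^\top\theta\ge0.04\eta$ on the ball $\|\theta-\theta^0\|\le\eta/20$. For large $\eta$ it follows that $M_n(\theta)=\theta^0+O(c\eta+1)$ on this ball, so the iterates never leave it. Their error stays above $0.15\eta$. Letting $\eta\to\infty$ shows that (a) requires $n\gtrsim\log(1/\delta)$.

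For (b), take $d=1$, $\theta^*=0$ and $\theta^0=0.2$. For small $x$, with probability at least $(cx)^n$, all $X_i\in[x,2x]$ and all $|Y_i|\ge2$. Then $M_n$ is increasing and $M_n(\theta)>\theta$ on $(0,1/(2x)]$, so the iterates eventually stay above $1/(2x)$. For fixed $n$ and $\delta=(cx)^n/2$, the bound in (b) would be only $O(\sqrt{\log(1/x)})$.

## 3 Overview of Techniques in the Main Theorem

Write

$$
\sigma^2:=\mathbb EY^2=1+\eta^2,\qquad \mu:=\eta^2/\sigma^2,
$$

so that $\frac12\min\{1,\eta^2\}\le\mu\le\min\{1,\eta^2\}$. The first lemma gives the size of a population step.

**Lemma 1.** *For every $\theta$, with $r=\|\theta\|$,*

$$
\tfrac1{40}\,\sigma\tanh(\sigma r)\le\|M(\theta)\|\le\min\big\{\sigma,\ (1+2\mu)\,\sigma\tanh(\sigma r)\big\}.
$$

For a constant $K\ge2$ and $\langle\theta,\theta^*\rangle>0$, define

$$
\Psi(\theta):=\max\Big\{\tan\angle(\theta,\theta^*),\ \frac1K\Big|\frac{\eta}{\|\theta\|}-1\Big|\Big\},
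$$

and put $\Psi=\infty$ elsewhere. The reciprocal norm is useful for two reasons. The function $1/\tanh x$ is $1$-Lipschitz in $1/x$, and very large initial points have bounded potential.

**Lemma 2.** *There is a universal $K\ge2$ such that $\Psi(M(\theta))\le(1-c\mu)\Psi(\theta)$ whenever $\Psi(\theta)\le1$.*

We fix this $K$. The last lemma is the only one that involves the sample.

**Lemma 3.** *With probability at least $1-\delta$, for all $\theta\in\mathbb R^d$,*

$$
\|M_n(\theta)-M(\theta)\|\le C\epsilon\min\{\sigma,\ 1+\|\theta-\theta^*\|\},
$$

*and, if $\eta\le1$, also $\|M_n(\theta)-M(\theta)\|\le C\epsilon\,(\|\theta\|+\sqrt\epsilon)$.*

**Middle and high SNR regimes.** By Lemmas 1 and 3, the sampling error relative to $\|M(\theta)\|$ is $O(\epsilon(\Psi(\theta)+1/\sigma))$. Lemma 2 then gives $\Psi(\theta^{t+1})\le(1-c\mu)\Psi(\theta^t)+C\epsilon/\sigma$, and part (a) follows.

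**Low SNR regime.** By Lemmas 1 and 3, $\|\theta^{t+1}\|\le\|\theta^t\|-c\|\theta^t\|^3$ until the norm is $O(\eta+\sqrt\epsilon)$. This gives part (b).

## 4 Conclusion

The rates of EM in all three SNR regimes follow from two population inequalities and one uniform deviation bound. The factor $\log(n/d)$ in $\epsilon$ comes only from counting sign patterns, and we have kept it so that the proof stays elementary. It would be interesting to find an equally short analysis of random initialization without sample splitting, where the initial cosine is of order $d^{-1/2}$.

## Appendix A. Additional Notations

For $\theta\ne0$, put

$$
r=\|\theta\|,\qquad V=X^\top\theta/r,\qquad Q=YV,\qquad \beta=\langle\theta^*,\theta\rangle/r,\qquad \tau=\sqrt{\sigma^2-\beta^2}.
$$

If $\alpha=\angle(\theta,\theta^*)$, then $\beta=\eta\cos\alpha$ and $\tau^2=1+\eta^2\sin^2\alpha$. Define the increasing function

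$$
g(x)=\mathbb E[Q\tanh(xQ)].
$$

Thus $g(r)$ is the component of $M(\theta)$ along $\theta$, and $g(r)\le\|M(\theta)\|$.

We can write $Y=\beta V+\tau G$, where $V$ and $G$ are independent standard Gaussians. If $\beta\ge0$, then $Q\ge\beta+\tau\ge\sigma$ whenever $V,G\ge1$. Hence

$$
\mathbb P(Q\ge\sigma)\ge\mathbb P(V\ge1)^2\ge1/40.\tag{2}
$$

We also use two elementary inequalities: $\tanh(ax)\le a\tanh x$ for $a\ge1$ and $x\ge0$, and $\tanh x\le x-cx^3$ on $[0,3]$.

## Appendix B. Proof of Theorem 1

We work on the event of Lemma 3.

### B.1 Middle and High SNR Regimes

By (1) and the choice of a large $C_0$, we can make $\epsilon/\mu$ smaller than any prescribed universal constant.

We need two properties of $\Psi$. First, if $\Psi(\theta)\le1/(2K)$, then $r\le2\eta$, and so

$$
\|\theta-\theta^*\|\le r\,|1-\eta/r|+\eta\alpha\le(2K+1)\,\eta\,\Psi(\theta).\tag{3}
$$

Second, if $\Psi(w)\le1$ and $\|w'-w\|\le\zeta\|w\|$ with $\zeta\le1/10$, then

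$$
\Psi(w')\le\Psi(w)+8\zeta.\tag{4}
$$

Indeed, the angle changes by at most $2\zeta$ and stays in $[0,\pi/3]$, where $\tan'\le4$. The ratio $\eta/\|w\|$ is at most $K+1$, so it changes by at most $2(K+1)\zeta$.

Now let $\Psi(\theta)\le1$, so that $r\ge\eta/(K+1)$. We claim that

$$
\|M_n(\theta)-M(\theta)\|\le C\epsilon\,\big(\Psi(\theta)+1/\sigma\big)\,\|M(\theta)\|.\tag{5}
$$

- If $\eta\le1$, then $\sqrt\epsilon\le\eta\le Cr$. Lemma 3 bounds the left side by $C\epsilon\min\{1,r\}$, and Lemma 1 gives $\|M(\theta)\|\ge c\min\{1,r\}$.
- If $\eta>1$, Lemma 1 gives $\|M(\theta)\|\ge c\sigma$. Lemma 3 bounds the left side by $C\epsilon(1+\sigma\Psi(\theta))$: use (3) when $\Psi(\theta)\le1/(2K)$, and the bound $C\epsilon\sigma$ otherwise.

Combining Lemma 2, (4) and (5), and using that $\epsilon/\mu$ is small, we obtain

$$
\Psi(M_n(\theta))\le(1-c\mu)\Psi(\theta)+C\epsilon/\sigma\le1.\tag{6}
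$$

The initialization satisfies $\Psi(\theta^0)\le1$. So (6) applies at every step, and

$$
\Psi(\theta^t)\le e^{-c\mu t}+\frac{C\epsilon}{\mu\sigma}.\tag{7}
$$

For $t\ge(c\mu)^{-1}\log(\eta/\epsilon)$, the first term is at most $\epsilon/\eta\le\epsilon/(\mu\sigma)$. Then $\Psi(\theta^t)\le1/(2K)$, and (3) gives

$$
\|\theta^t-\theta^*\|\le\frac{C\eta\epsilon}{\mu\sigma}=\frac{C\sigma\epsilon}{\eta}\le C\max\{1,\eta^{-1}\}\,\epsilon.\qquad∎
$$

### B.2 Low SNR Regime

It suffices to bound $r_t=\|\theta^t\|$. By Lemmas 1 and 3, $r_t\le2\sigma$ for all $t\ge1$. This settles the case $\eta>1$.

Let $\eta\le1$, so that $r_t\le3$ for $t\ge1$. Since $(1+2\mu)\sigma^2=1+3\eta^2$, the same lemmas give

$$
r_{t+1}\le\Gamma(r_t),\qquad\Gamma(r):=(1+3\eta^2)\tanh r+C\epsilon(r+\sqrt\epsilon).\tag{8}
$$

Let $\rho$ be a sufficiently large constant multiple of $\eta+\sqrt\epsilon$. We may assume that $\rho\le3$, since otherwise $r_t\le\rho$ already. The cubic bound on $\tanh$ gives $\Gamma(r)\le r-cr^3$ on $[\rho,3]$. As $\Gamma$ is increasing, it also maps $[0,\rho]$ into itself.

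Therefore, if $r_t>\rho$, then $r_j>\rho$ for all $1\le j\le t$. For $1\le j<t$ we then have $r_{j+1}\le r_j(1-cr_j^2)$, which implies $r_{j+1}^{-2}\ge r_j^{-2}+2c$. Summing gives $r_t^{-2}\ge1/9+2c(t-1)$. In all cases, $r_t\le\max\{\rho,Ct^{-1/2}\}$. ∎

## Appendix C. Deferred Lemmas

### C.1 Norm of the Population EM Operator: Proof of Lemma 1

Since $M$ is odd, we may assume that $\theta\ne0$ and $\beta\ge0$. By (2), $\|M(\theta)\|\ge g(r)\ge\sigma\tanh(\sigma r)/40$.

For a unit vector $v$, we have $\langle M(\theta),v\rangle\le\mathbb E|YX^\top v|\le\sigma$. Moreover,

$$
\mathbb E(YX^\top v)^2=\sigma^2+2\langle\theta^*,v\rangle^2\le L^2:=(1+2\mu)\sigma^2,
$$

and in particular $\mathbb EQ^2\le L^2$. The function $y\mapsto\tanh^2\sqrt y$ is concave, because its derivative at $y=x^2$ is $\operatorname{sech}^2x\cdot\tanh(x)/x$, which decreases in $x$. The Cauchy–Schwarz and Jensen inequalities give

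$$
\langle M(\theta),v\rangle\le L\big(\mathbb E\tanh^2(rQ)\big)^{1/2}\le L\tanh(Lr)\le(1+2\mu)\,\sigma\tanh(\sigma r).\qquad∎
$$

### C.2 Contraction of the Population EM Operator: Proof of Lemma 2

Let $s=\Psi(\theta)\le1$, so that $\alpha\le\pi/4$. No constant in this proof depends on $K$, which we choose at the end.

**Step 1: the angle.** Put $W=YX^\top\theta=rQ$. Gaussian integration by parts, $\mathbb E[Xf(X)]=\mathbb E\nabla f(X)$, applied with $Z$ fixed, gives

$$
M(\theta)=A\theta+B\theta^*,\qquad A=\mathbb E[Y^2\operatorname{sech}^2W]>0,\qquad B=\mathbb E[\tanh W+W\operatorname{sech}^2W].\tag{9}
$$

Let $N$ be a nondegenerate centered Gaussian and let $m\ge0$. For $w\ge0$, the density of $m+N$ is at least as large at $w$ as at $-w$. So $\mathbb Ef(m+N)\ge0$ for every bounded odd $f$ that is nonnegative on $[0,\infty)$.

This applies to $f(w)=w\operatorname{sech}^2w$ and to $f=-\tanh''$. The second choice shows that $T(m)=\mathbb E\tanh(m+N)$ is concave on $[0,\infty)$. Since $T(0)=0$, we get

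$$
T(m)\ge mT'(m)=m\,\mathbb E\operatorname{sech}^2(m+N).
$$

Conditionally on $Y$, the variable $W$ is Gaussian with mean $m=r\beta Y^2/\sigma^2\ge0$. Hence

$$
B\ge\mathbb E\tanh W\ge r\beta A/\sigma^2.
$$

The component of $M(\theta)$ along $\theta^*$ is therefore $Ar\cos\alpha+B\eta\ge(1+\mu)Ar\cos\alpha$. The orthogonal component has length $Ar\sin\alpha$. Thus

$$
\tan\angle(M(\theta),\theta^*)\le\frac{\tan\alpha}{1+\mu}\le(1-\mu/2)\,s.\tag{10}
$$

**Step 2: the radial component.** Put $\lambda=\beta/\tau^2$. Conditionally on $V$, we have $Q\sim\mathcal N(\beta V^2,\tau^2V^2)$. The ratio of this density at $q$ to its value at $-q$ is $e^{2\lambda q}$, whatever the value of $V$. Consequently $\mathbb E\big[Q\,\big|\,|Q|\big]=Q\tanh(\lambda Q)$, and

$$
g(\lambda)=\mathbb EQ=\beta.
$$

Since $|\coth'x|=1/\sinh^2x\le1/x^2$, we have $|\coth x-\coth y|\le|1/x-1/y|$ for $x,y>0$. Equivalently,

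$$
|\tanh x-\tanh y|\le\Big|\frac xy-1\Big|\,\frac{\tanh x}{x}\,\tanh y.
$$

Take $x=\lambda|Q|$ and $y=r|Q|$, multiply by $|Q|$, and take expectations:

$$
|g(\lambda)-g(r)|\le\Big|\frac\lambda r-1\Big|\left(g(r)-\mathbb E\Big[\Big(1-\frac{\tanh(\lambda Q)}{\lambda Q}\Big)Q\tanh(rQ)\Big]\right).
$$

The last integrand is nonnegative. On $\{Q\ge\sigma\}$ we have $\lambda Q\ge\beta/\sigma\ge\sqrt{\mu/2}$. As $1-\tanh(x)/x$ is increasing for $x>0$, the integrand is at least $c\mu\,\sigma\tanh(\sigma r)$ on this event. Lemma 1 gives $g(r)\le3\sigma\tanh(\sigma r)$. So, by (2), the expectation is at least $\gamma g(r)$, where $\gamma=c_1\mu$ for a universal $c_1\in(0,1)$.

Because $g$ is increasing, $g(\lambda)-g(r)$ has the sign of $\lambda/r-1$. We conclude that

$$
\frac{\beta}{g(r)}-1=\kappa\Big(\frac\lambda r-1\Big)\qquad\text{for some }\kappa\in[0,1-\gamma].\tag{11}
$$

**Step 3: the reciprocal norm.** Put $z=\eta/r$ and $z'=\eta/\|M(\theta)\|$, so that $|z-1|\le Ks$. Equation (11) can be rewritten as

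$$
z'=\frac{g(r)}{\|M(\theta)\|}\Big(\frac{1-\kappa}{\cos\alpha}+\frac{\kappa z}{\tau^2}\Big).\tag{12}
$$

For an upper bound, use $g(r)\le\|M(\theta)\|$, $\tau\ge1$, $1/\cos\alpha\le1+s$ and $K\ge2$:

$$
z'-1\le(1-\kappa)s+\kappa Ks\le(1-\gamma/2)Ks.\tag{13}
$$

For a lower bound, put $p=g(r)/(\tau^2\|M(\theta)\|)\in(0,1]$. By (12), $z'\ge p(1-\kappa+\kappa z)$, and hence $1-z'\le\kappa Ks+(1-p)$.

By (9), $\|M(\theta)\|^2-g(r)^2=B^2\eta^2\sin^2\alpha$. Also $w\operatorname{sech}^2w\le\tanh w$ for $w\ge0$, and $\mathbb E|Q|\le\sigma$. Jensen's inequality and Lemma 1 therefore give

$$
0\le B\le2\,\mathbb E\tanh|W|\le2\tanh(\sigma r)\le80\|M(\theta)\|.
$$

It follows that

$$
1-p\le\Big(1-\frac1{\tau^2}\Big)+\Big(1-\frac{g(r)^2}{\|M(\theta)\|^2}\Big)\le C\eta^2\sin^2\alpha\le C\eta^2s^2.
$$

Separately, $\|M(\theta)\|\le\sigma$ gives $1-z'\le1-\eta/\sigma\le\sigma^{-2}$. Together these bounds yield

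$$
1-z'\le(1-\gamma)Ks+C\min\{\eta^2s^2,\sigma^{-2}\}.
$$

The minimum is at most $2\mu s$. For $\eta\le1$ this holds for its first entry. For $\eta>1$ it holds for the geometric mean $\sqrt\mu\,s$ of its two entries.

Choosing $K=\max\{2,4C/c_1\}$ gives $1-z'\le(1-\gamma/2)Ks$. With (10) and (13), this proves the lemma. ∎

## Appendix D. Concentration of Measures in Finite-Sample EM

For a function $f$ of $(X,Z)$, write $f_i=f(X_i,Z_i)$ and $\mathbb D[f]=\frac1n\sum_if_i-\mathbb Ef$. We use three standard facts; see [12, Sections 2.3 and 2.6] and [13, Chapters 4 and 8].

- **Symmetrization.** For a class of integrable functions $f$, independent uniform signs $\omega_i$, and $a>0$, we have $\mathbb E\exp(a\sup_fn\mathbb D[f])\le\mathbb E\exp(2a\sup_f\sum_i\omega_if_i)$.
- **Sign patterns.** For fixed $x_1,\dots,x_n\in\mathbb R^d$ and $l_1,\dots,l_n\in[-\infty,\infty]$, with $n\ge d$, the vector $(\mathbf 1\{x_i^\top\theta>l_i\})_{i\le n}$ takes at most $(en/d)^d$ values as $\theta$ ranges over $\mathbb R^d$.
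- **Nets.** The unit sphere of $\mathbb R^m$ has a $1/4$-net with at most $9^m$ points. For any matrix $H$, $\|H\|_{\rm op}\le2\max v^\top Hu$, where $u$ and $v$ range over such nets.

**Lemma 4.** *Let $h(b)=h(X,Z,b)\in[-1,1]$ be measurable, and continuous in $b\in\mathbb R$. Suppose that every set $\{b:h(b)>y\}$ is an interval, possibly empty or unbounded. Let $\xi=\xi(X,Z)$ be a vector of dimension at most $d+1$ such that, for all unit vectors $u$,*

$$
\mathbb E\langle\xi,u\rangle^4\le C,\qquad\mathbb E\exp\big(c\,\epsilon^2\langle\xi,u\rangle^2\big)\le C.\tag{14}
$$

*Then, with probability at least $1-\delta/6$,*

$$
\sup_{\theta\in\mathbb R^d}\big\|\mathbb D[h(X^\top\theta)X\xi^\top]\big\|_{\rm op}\le C\epsilon.
$$

*Proof.* Fix unit vectors $u,v$, and put $F=\langle X,v\rangle\langle\xi,u\rangle$. Let $a=c_2\epsilon$, where $c_2$ is a small universal constant. We have $\cosh x\le1+x^2e^{|x|}$ and $2a|F|\le c_2\langle X,v\rangle^2+c_2\epsilon^2\langle\xi,u\rangle^2$. Hölder's inequality and (14) give

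$$
\mathbb E\cosh(2aF)\le1+4a^2\,\big\|\langle\xi,u\rangle^2\big\|_{L^2}\big\|\langle X,v\rangle^2e^{c_2\langle X,v\rangle^2}\big\|_{L^4}\big\|e^{c_2\epsilon^2\langle\xi,u\rangle^2}\big\|_{L^4}\le e^{C\epsilon^2}.
$$

Condition on the data. Let $\chi_i(y,\theta)$ equal $1$ if $h_i(X_i^\top\theta)>y$, and $-1$ otherwise. Then

$$
h_i(X_i^\top\theta)=\frac12\int_{-1}^1\chi_i(y,\theta)\,dy.
$$

For fixed $y$, the sign $\chi_i$ is determined by comparing $X_i^\top\theta$ with the two endpoints of an open interval. So the vector $(\chi_i)_{i\le n}$ takes at most $J=(en/d)^{2d}$ values as $\theta$ varies. Apply Jensen's inequality in $y$, and bound the maximum over these values by their sum:

$$
\mathbb E_\omega\exp\Big(2a\sup_\theta\sum_i\omega_iF_ih_i(X_i^\top\theta)\Big)\le J\prod_i\cosh(2aF_i).
$$

Now average over the data. Symmetrization and Markov's inequality give, for every $R>0$,

$$
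\mathbb P\Big(\sup_\theta\mathbb D[Fh(X^\top\theta)]>R\epsilon\Big)\le J\exp\big((C-c_2R)\,n\epsilon^2\big).
$$

Take a union bound over the at most $9^{2d+1}$ pairs $(u,v)$ in the two nets. Since $n\epsilon^2=d\log(n/d)+\log(1/\delta)$, the total probability is at most $\delta/6$ for a large universal $R$. ∎

**Proof of Lemma 3.** Assume $Y\ne0$, which holds almost surely. Let

$$
\psi(b)=Y\tanh(Yb),\qquad k(b)=\frac{\psi(b)-\psi(Y)}{b-Y},\qquad k(Y)=\psi'(Y).
$$

We first check that $k/2$ is an admissible function $h$ in Lemma 4. By symmetry, take $Y>0$. The function $\psi$ is odd, strictly increasing, bounded by $Y$, and concave on $[0,\infty)$. So $0<k(b)\le2Y/Y=2$ for $b\le0$, and $0<k(b)\le\psi(Y)/Y\le1$ for $b\ge0$.

Since $\psi''$ has just one zero, which is simple, Rolle's theorem shows that a line meets the graph of $\psi$ at most three times, counted with multiplicity. Applied to lines through $(Y,\psi(Y))$, this shows that $k$ takes each value at most twice. As $k$ is continuous and tends to $0$ at $\pm\infty$, its superlevel sets are intervals.

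The functions $1$, $\tanh(Yb)$ and $\tanh(Yb)/(Yb)$ are also admissible, being monotone or unimodal in $b$. With $b=X^\top\theta$, we have three identities:

$$
\begin{aligned}
\psi(b)&=\tanh(Yb)\,\xi_1\,\sigma,\\
\psi(b)-X^\top\theta^*&=\xi_2+k(b)\,\big\langle\xi_3,(\theta-\theta^*,-1)\big\rangle,\\
\psi(b)&=\frac{\tanh(Yb)}{Yb}\,\langle\xi_4,\theta\rangle+\tanh(Yb)\,\xi_5\,\sqrt\epsilon,
\end{aligned}\tag{15}
$$

where

$$
\xi_1=Y/\sigma,\qquad \xi_2=Z+\psi(Y)-Y,\qquad \xi_3=(X,Z),
$$

$$
\xi_4=Y^2X\,\mathbf 1\{Y^2\le1/\epsilon\},\qquad \xi_5=\epsilon^{-1/2}\,Y\,\mathbf 1\{Y^2>1/\epsilon\}.
$$

Condition (14) holds for $\xi_1$ and $\xi_3$, which are standard Gaussian. It holds for $\xi_2$ because $|\psi(Y)-Y|\le2|Y|e^{-2Y^2}\le1$. We use the third identity only when $\eta\le1$. In that case $Y$ has variance at most $2$, and (14) follows from

$$
|\langle\xi_4,u\rangle|\le Y^2|\langle X,u\rangle|,\qquad\epsilon|\langle\xi_4,u\rangle|\le|\langle X,u\rangle|,\qquad|\xi_5|\le Y^2,\qquad\epsilon|\xi_5|\le|Y|.
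$$

Apply Lemma 4 to each of the at most five terms in use in (15), and also to $h=1$, $\xi=X$. With probability at least $1-\delta$, all the conclusions hold. The last one gives $\|\hat\Sigma-I\|_{\rm op}\le C\epsilon\le1/2$.

Each line of (15) has the form

$$
\psi(X^\top\theta)-X^\top w=\sum_jh_j(X^\top\theta)\langle\xi_j,v_j\rangle,
$$

with $w\in\{0,\theta^*\}$, admissible $h_j$, and coefficients $v_j$ that do not depend on $(X,Z)$. Put $S=\sum_j\|v_j\|$. Multiplying by $X$ and taking expectations gives $\|M(\theta)-w\|\le CS$, by Cauchy–Schwarz and (14). Finally,

$$
\hat\Sigma\big(M_n(\theta)-M(\theta)\big)=\sum_j\mathbb D\big[h_j(X^\top\theta)X\xi_j^\top\big]v_j-(\hat\Sigma-I)\big(M(\theta)-w\big).
$$

Hence $\|M_n(\theta)-M(\theta)\|\le C\epsilon S$ for every $\theta$. For the three lines of (15), $S$ is at most $\sigma$, $3+2\|\theta-\theta^*\|$ and $\|\theta\|+\sqrt\epsilon$, respectively. These are the three bounds of Lemma 3. ∎
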